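\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\overline{\Lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\title{A Stabilized Proximal Newton-Type Method with Optimal Superlinear Rate for Composite Optimization over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yang recently gave two methods for minimizing the sum of a smooth function $f$ and a convex Lipschitz function $h$ over the Stiefel manifold. The first solves scaled proximal subproblems for $h$ and converges linearly. The second converges q-superlinearly, but its subproblem contains $h$ composed with a retraction. Both rates require the Riemannian Hessian of $f$ to dominate the Lipschitz constant of $h$. In this paper, we obtain global and q-superlinear convergence for every convex Lipschitz $h$ with a bounded average number of scaled proximal subproblems per iteration. The domination hypothesis is replaced by the strong second-order sufficient condition. No transversality, strict complementarity, semismoothness or Dennis--Mor\'e condition is used. Under mild further conditions, accuracy $\epsilon$ is reached after $O(\sqrt{\log(1/\epsilon)})$ subproblems. We prove a matching lower bound for all methods, including randomized ones, that access $h$ through such subproblems. We also show that superlinear convergence becomes impossible if the second-order condition is weakened to local strong convexity of the objective.
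\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse principal component analysis (sparse PCA) and the compressed modes problem both ask for a matrix that has orthonormal columns and few nonzero entries. They are instances of
\begin{equation}\label{eq:prob}
\min_{X\in\M}F(X):=f(X)+h(X),\qquad \M:=\{X\in\R^{n\times r}:X^TX=I_r\},
\end{equation}
where $n\ge2$, $f$ is smooth, and $h$ is convex and Lipschitz continuous with constant $L_h$. In Euclidean space, the proximal Newton method converges superlinearly for an arbitrary convex $h$ if $f$ is strongly convex \cite{LSS}; see Lee and Wright \cite{LW} for degenerate problems. We ask what remains of this fact on $\M$.

Proximal-type methods for \eqref{eq:prob} can be sorted into three groups by the way they use $h$. The first group solves subproblems of the form
\begin{equation}\label{eq:cheap}
\min_{V\in\mathcal L}\ \ip{g}{V}+\tfrac12\ip{\B[V]}{V}+h(X+V),
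\end{equation}
where $\B$ is positive definite and $\mathcal L$ is a subspace. We call \eqref{eq:cheap} a \emph{scaled proximal subproblem}. In \cite{ManPG}, Chen et al.\ take $\mathcal L$ to be the tangent space and $\B$ a multiple of the identity, which gives ManPG. Wang and Yang use quasi-Newton operators in ManPQN \cite{ManPQN} and ARPQN \cite{WY}. These methods accept any $h$, and the local rates proved for them are linear.

The second group keeps the curvature of $\M$ inside the nonsmooth term. Huang and Wei \cite{HW} replace $h(X+V)$ by $h(\mathbf R_X(V))$, where $\mathbf R$ is a retraction. In \cite[Theorem 4.2]{WY}, Wang and Yang prove that the corresponding regularized Newton method, ARPN, converges q-superlinearly to an accumulation point $X^*$ with
\begin{equation}\label{eq:WY}
\lambda_{\min}(\Hess f(X^*))>5L_hM_2 .
\end{equation}
Here $M_2$ is the constant in \eqref{eq:retr} below. Their Theorem 4.3 covers quasi-Newton operators that are assumed to satisfy the Dennis--Mor\'e condition. They report no experiments with ARPN, because of the cost of its subproblem. The superlinear rates of Wang, Fadili and Ochs \cite{WFO} under a Kurdyka--{\L}ojasiewicz inequality allow a nonconvex nonsmooth term. Applied to \eqref{eq:prob}, their subproblem is again a nonsmooth problem over $\M$.

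The third group uses the structure of a particular $h$. For the $\ell_1$ norm, Si et al.\ \cite{RPN} prove local quadratic convergence of a Riemannian proximal Newton method, and Huang and Si \cite{RPNCG} globalize it. These results need the active manifold of $h$ to meet $\M$ transversally. Chen and Huang \cite{CH} show that this can fail for common sparsity patterns. They obtain a superlinear rate at nondegenerate points, in the transversal case or after perturbing the constraint. Related results for piecewise linear-quadratic functions are given by Burke and Engle \cite{BE}.

To our knowledge, no method of the first group is known to converge superlinearly for general $h$, even under \eqref{eq:WY}. We propose such a method, a stabilized proximal Newton-type method named SPN, and prove the following.
\begin{enumerate}
\item SPN converges globally, and its first $k$ iterations solve at most $11k+O(1)$ subproblems of the form \eqref{eq:cheap} (Theorem \ref{thm:global}). It can be run without Hessians.
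\item For every convex Lipschitz $h$, SPN converges q-superlinearly under the strong second-order sufficient condition (Theorem \ref{thm:main}). This condition follows from $\lambda_{\min}(\Hess f(X^*))>L_h$, which is weaker than \eqref{eq:WY}. It also allows $\Hess f(X^*)$ to be indefinite.
\item The error is at most $\exp(-ck^2)$ if $\nabla^2f$ is H\"older continuous and, for example, \eqref{eq:WY} holds or $\partial h(X^*)$ is semialgebraic (Theorem \ref{thm:rate}).
\item No method based on \eqref{eq:cheap} can guarantee an error below $\exp(-Ck^2)$ after $k$ subproblems, even under \eqref{eq:WY} (Theorem \ref{thm:lb1}). If the threshold $L_h$ is multiplied by any factor less than one, no such method can guarantee a superlinear rate (Theorem \ref{thm:lb2}).
\end{enumerate}

The ingredients of SPN have precedents. Its subproblem relaxes the tangent space constraint as in the stabilized SQP method of Wright \cite{Wright}, studied further in \cite{Hager,FS}. The need for the curvature term generated by $h$ was recognized in \cite{RPN}. The analysis of stabilized SQP relies on an error bound for the multipliers, which a general $h$ does not provide. Our main observation replaces that bound: \emph{a Newton step that fails to contract either reveals a new, almost critical direction, or gives a hyperplane separating the multiplier estimate from the true multipliers}. The failures can then be counted by the ellipsoid method, in the way Maass and Tur\'an \cite{MT} count the mistakes of a learning algorithm.

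Section \ref{sec:pre} fixes the notation. Section \ref{sec:alg} describes SPN and proves its global convergence. The local rates are established in section \ref{sec:local} and the lower bounds in section \ref{sec:lb}. Section \ref{sec:end} contains concluding remarks.

\section{Notations and Preliminaries}\label{sec:pre}

Matrices carry the Frobenius inner product and norm, and linear operators carry the induced norm. Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices and $m:=r(r+1)/2$ its dimension. Write $\sym(A):=(A+A^T)/2$ and $G(Y):=\frac12(Y^TY-I_r)$. For $X\in\M$, we have $\T_X\M=\{V:\sym(X^TV)=0\}$ and $\dist(V,\T_X\M)=\|\sym(X^TV)\|$. If $X\in\M$, $Y\in\R^{n\times r}$ and $D=Y-X$, then
\begin{equation}\label{eq:id}
\sym(X^TD)=G(Y)-\tfrac12D^TD,\qquad \sym(Y^TD)=G(Y)+\tfrac12D^TD .
\end{equation}
We fix a retraction $\mathbf R$ on $\M$ \cite{AMS}. It need not be of second order.

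\begin{proposition}[\cite{BAC}]
There are $M_1,M_2>0$ such that, for all $X\in\M$ and $V\in\T_X\M$,
\begin{equation}\label{eq:retr}
\|\mathbf R_X(V)-X\|\le M_1\|V\|,\qquad \|\mathbf R_X(V)-X-V\|\le M_2\|V\|^2 .
\end{equation}
\end{proposition}

Let $\mathcal E\subset\mathbb S^r$ be an ellipsoid with center $\bL$. To \emph{cut $\mathcal E$ with $A\in\mathbb S^r$} means to replace it by the ellipsoid of least volume that contains $\{\Lambda\in\mathcal E:\ip{A}{\Lambda-\bL}\ge0\}$. This ellipsoid is given by an explicit formula.

\begin{proposition}[{\cite[Chapter 3]{GLS}}]\label{prop:ell}
A cut with $A\ne0$ multiplies the volume by at most $\exp(-1/(2m+2))$.
\end{proposition}

A point $X^*\in\M$ is \emph{stationary} if its set of multipliers
\[
\Gamma:=\{\Lambda\in\mathbb S^r:0\in\nabla f(X^*)+\partial h(X^*)+X^*\Lambda\}
\]
is nonempty. This set is convex and compact. At a stationary point, the continuous sublinear function $\varphi(D):=\ip{\nabla f(X^*)}{D}+h'(X^*;D)$ is nonnegative on $\T_{X^*}\M$. The critical cone and the Hessian form of the Lagrangian are
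\[
\mathcal C:=\{D\in\T_{X^*}\M:\varphi(D)=0\},\qquad Q_\Lambda(D):=\ip{\nabla^2f(X^*)[D]+D\Lambda}{D}.
\]

\section{A Stabilized Proximal Newton-Type Method}\label{sec:alg}

\subsection{The Algorithmic Framework}

Each iteration of SPN consists of a ManPG-type step and a number of Newton trials.

\paragraph{The proximal gradient step.} Given $X\in\M$, let $V$ solve
\begin{equation}\label{eq:pg}
\min_{V\in\T_X\M}\phi(V):=\ip{\nabla f(X)}{V}+\tfrac\sigma2\|V\|^2+h(X+V).
\end{equation}
We double $\sigma$ and solve \eqref{eq:pg} again until
\begin{equation}\label{eq:test}
F(\mathbf R_X(V))\le f(X)+\phi(V)-\tfrac\sigma4\|V\|^2 .
\end{equation}
The output is $\mathrm{PG}(X):=(\mathbf R_X(V),\|V\|)$. The parameter $\sigma$ starts at $\sigma_0>0$ and is carried over from one call to the next. Iteration $k$ begins with $(Z_k,s_k):=\mathrm{PG}(X_k)$.

\paragraph{Epochs and phases.} If $K$ is a power of two, the iterations $K\le k<2K$ form the \emph{epoch} $K$. They share one operator $H$, as in lazy Hessian methods \cite{DCJ}. This operator is either $\nabla^2f(Z_K)$ or its symmetrized forward difference approximation with increment $s_K$, which costs $nr$ gradients.

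The trials of an epoch are grouped into \emph{phases}, and a phase may extend over many iterations. A phase has an integer budget $b$ and a target contraction factor
\[
\gamma:=e^{-b/N},\qquad N:=15m(m+1).
\]
It maintains a subspace $\mathcal S\subset\R^{n\times r}$, initially $\{0\}$, and an ellipsoid $\mathcal E\subset\mathbb S^r$, initially the ball of radius $1/\gamma$ about $0$. The center $\bL$ of $\mathcal E$ is the multiplier estimate. We write $\Pi$ for the orthogonal projection onto $\mathcal S^\perp$.

\paragraph{A trial at iteration $k$.} If $\|\bL\|>1/\gamma$, the trial is unsuccessful and nothing is solved. Otherwise, put $\mu:=\gamma^{-4}s_k^2$ and
\begin{equation}\label{eq:B}
\widetilde\B[V]:=H[V]+V\bL+\gamma^{-1}\Pi V,\qquad
\B:=\widetilde\B+\max\{0,\gamma-\lambda_{\min}(\widetilde\B)\}I .
\end{equation}
Let $V$ solve
\begin{equation}\label{eq:sub}
\min_{V\in\R^{n\times r}}\ip{\nabla f(Z_k)+Z_k\bL}{V}+\tfrac12\ip{\B[V]}{V}
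+\tfrac1{2\mu}\|\sym(Z_k^TV)\|^2+h(Z_k+V).
\end{equation}
This problem has the form \eqref{eq:cheap}. As $\mu\to0$, it becomes a tangent space subproblem of the kind solved by ARPQN. Define
\[
Y:=Z_k+V,\qquad \Delta:=\mu^{-1}\sym(Z_k^TV),\qquad \Lambda:=\bL+\Delta .
\]
Let $\widehat X$ be a nearest point to $Y$ in $\M$, that is, a polar factor of $Y$. Compute $(\widehat Z,\widehat s):=\mathrm{PG}(\widehat X)$. The trial is \emph{successful} if
\begin{equation}\label{eq:succ}
\widehat s\le\gamma s_k\quad\text{and}\quad\|\widehat X-Z_k\|\le\sqrt{s_k}.
\end{equation}
After an unsuccessful trial, we use the first of the following rules that applies.
\begin{enumerate}
\item[(R1)] If $\|\bL\|>1/\gamma$, cut $\mathcal E$ with $A=-\bL$.
\item[(R2)] If $\|\Delta\|>\gamma$, cut $\mathcal E$ with $A=\Delta$.
\item[(R3)] If $\|\Pi V\|>\gamma^3s_k$, replace $\mathcal S$ by $\mathcal S+\mathrm{span}\{V\}$.
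\item[(R4)] Otherwise, cut $\mathcal E$ with $A=G(Y)$.
\end{enumerate}
The method is summarized in Algorithm \ref{alg}. It uses no constants of $f$, $h$ or $\mathbf R$.

\begin{algorithm}
\caption{A stabilized proximal Newton-type algorithm (SPN)}\label{alg}
\begin{algorithmic}[1]
\Require $X_1\in\M$ and $\sigma_0>0$.
\For{$k=1,2,\dots$}
\State Compute $(Z_k,s_k)=\mathrm{PG}(X_k)$, stop if $s_k=0$, and set $X_{k+1}=Z_k$;
\State If $k\in\{1,2,4,\dots\}$, compute $H$ and start a phase with $b=k$;
\While{$b\ge1$}
\State Perform a trial;
\If{the trial is successful}
\State If $F(\widehat Z)<F(Z_k)$, set $X_{k+1}=\widehat Z$;
\State \textbf{break};
\EndIf
\State Update $\mathcal E$ or $\mathcal S$ by (R1)--(R4);
\If{the current phase has had $b$ unsuccessful trials}
\State Start a new phase with $b\gets\lfloor b/2\rfloor$;
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global Convergence and Complexity Analysis}

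\begin{assumption}\label{ass:1}
The function $f:\R^{n\times r}\to\R$ is twice continuously differentiable. The function $h:\R^{n\times r}\to\R$ is convex and $L_h$-Lipschitz. Moreover, $s_k\ne0$ for all $k$.
\end{assumption}

The solution $V$ of \eqref{eq:pg} satisfies
\begin{equation}\label{eq:pgopt}
\nabla f(X)+\sigma V+\xi+X\Lambda=0
\end{equation}
for some $\xi\in\partial h(X+V)$ and $\Lambda\in\mathbb S^r$. Here $\Lambda=-\sym(X^T(\nabla f(X)+\xi))$ is bounded uniformly in $X$ and $\sigma$. If $s_k=0$, then $X_k$ is stationary, so the last part of Assumption \ref{ass:1} only excludes finite termination.

From now on, $C$ denotes a positive constant that may change from line to line. It never depends on $k$, $b$ or $\gamma$.

\begin{lemma}\label{lm:pg}
Suppose Assumption \ref{ass:1} holds. Then $\sigma$ is doubled only finitely often in the whole run. Every output $(Z,s)=\mathrm{PG}(X)$ satisfies
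\begin{equation}\label{eq:pgdec}
F(Z)+\tfrac{\sigma_0}4s^2\le F(W)+C\|W-X\|^2,\qquad\forall\,W\in\M .
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $f$ is bounded and Lipschitz on the convex hull of $\M$. By \eqref{eq:retr}, there is $c_0$ such that
\[
F(\mathbf R_X(V))\le f(X)+\ip{\nabla f(X)}{V}+h(X+V)+c_0\|V\|^2
\]
for all $X\in\M$ and $V\in\T_X\M$. Hence \eqref{eq:test} holds once $\sigma\ge4c_0$.

Let $P$ be the projection of $W-X$ onto $\T_X\M$. By \eqref{eq:id}, $\|W-X-P\|\le\frac12\|W-X\|^2$. Since $\sigma$ is bounded, it follows that $f(X)+\phi(P)\le F(W)+C\|W-X\|^2$. Combining this with $\phi(V)\le\phi(P)$ and \eqref{eq:test} gives \eqref{eq:pgdec}.
\end{proof}

\begin{theorem}\label{thm:global}
Suppose Assumption \ref{ass:1} holds. Then the following statements hold.
\begin{enumerate}
\item[\rm(i)] $F(X_k)$ decreases, $s_k\to0$, $\|X_{k+1}-X_k\|\to0$, and every accumulation point of $\{X_k\}$ is stationary.
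\item[\rm(ii)] At most $4(F(X_1)-\min_\M F)/(\sigma_0\epsilon^2)$ iterations have $s_k>\epsilon$.
\item[\rm(iii)] The first $k$ iterations solve at most $11k+C$ subproblems. They use at most $7k$ gradients, apart from at most $1+\log_2k$ computations of $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $W=X_k$ in \eqref{eq:pgdec} gives $F(X_{k+1})\le F(Z_k)\le F(X_k)-\sigma_0s_k^2/4$. This proves (ii) and $s_k\to0$. By \eqref{eq:retr} and \eqref{eq:succ}, $\|X_{k+1}-X_k\|\le2M_1s_k+\sqrt{s_k}$. Passing to the limit in \eqref{eq:pgopt} along a subsequence completes the proof of (i).

Epoch $K$ contains at most $K+K/2+\dots+1<2K$ unsuccessful trials. Thus the first $k$ iterations contain at most $4k$ unsuccessful trials and $k$ successful ones. Apart from the doublings of $\sigma$, a trial solves at most two subproblems and step 2 solves one. Gradients are needed at $X_k$, at $Z_k$ and at each $\widehat X$. This proves (iii).
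\end{proof}

\section{Local Superlinear Convergence}\label{sec:local}

\subsection{The Second-Order Condition}

We use the composite form of the strong second-order sufficient condition of nonlinear programming \cite{Kojima}.

\begin{assumption}\label{ass:2}
The sequence $\{X_k\}$ has an accumulation point $X^*$, and there is a subspace $\W$ with $\mathcal C\subset\W\subset\T_{X^*}\M$, such that
\begin{equation}\label{eq:ssosc}
Q_\Lambda(D)>0,\qquad\forall\,D\in\W\setminus\{0\},\ \forall\,\Lambda\in\Gamma .
\end{equation}
\end{assumption}

The weakest choice is $\W=\mathrm{span}\,\mathcal C$. The algorithm does not know $\W$.

\begin{proposition}\label{prop:comp}
Let $X^*$ be stationary. Then \eqref{eq:WY} implies $\lambda_{\min}(\Hess f(X^*))>L_h$, and the latter implies \eqref{eq:ssosc} with $\W=\T_{X^*}\M$.
\end{proposition}

\begin{proof}
Choose a nonzero $D\in\T_{X^*}\M$ of rank at most two. Apply \eqref{eq:id} and \eqref{eq:retr} to $Y=\mathbf R_{X^*}(tD)$ and let $t\to0$. This gives $M_2\|D\|^2\ge\frac12\|D^TD\|\ge\|D\|^2/\sqrt8$, so $5M_2>1$.

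Each $\Lambda\in\Gamma$ equals $-\sym(X^{*T}(\nabla f(X^*)+\xi))$ with $\|\xi\|\le L_h$. For tangent $D$, the Riemannian Hessian satisfies
\[
\ip{\Hess f(X^*)[D]}{D}=\ip{\nabla^2f(X^*)[D]}{D}-\ip{X^{*T}\nabla f(X^*)}{D^TD}.
\]
Therefore $Q_\Lambda(D)\ge\ip{\Hess f(X^*)[D]}{D}-L_h\|D\|^2$.
\end{proof}

\begin{remark}
In sparse PCA and compressed modes, $f$ is constant along the geodesics $Xe^{t\Omega}$ with $\Omega^T=-\Omega$. Hence \eqref{eq:WY} fails at every point of these problems when $r\ge2$.

Condition \eqref{eq:ssosc} can hold for them, even without transversality. Let $X^*=[(e_1+e_2)/\sqrt2,\ e_3]\in\R^{3\times2}$, $f(X)=-\|X^{*T}X\|^2$ and $h=\|\cdot\|_1$. The multipliers are given by $\Lambda_{11}=2-\sqrt2$, $\Lambda_{22}=1$ and $|\Lambda_{12}|\le1$, so they are not unique. The cone $\mathcal C$ is the line spanned by $[e_1-e_2,\ 0]$. On this line, $Q_\Lambda(D)=(2-\sqrt2)\|D\|^2$.
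\end{remark}

In the rest of this section, Assumptions \ref{ass:1} and \ref{ass:2} hold and $\Lambda^*\in\Gamma$ is fixed. Split $D$ along $\W$ and $\W^\perp$. By compactness of $\Gamma$ and Young's inequality, there are $\kappa,C_1>0$ with
\begin{equation}\label{eq:finsler}
Q_\Lambda(D)\ge2\kappa\|D\|^2-C_1\dist(D,\W)^2,\qquad\forall\,D\in\R^{n\times r},\ \forall\,\Lambda\in\Gamma .
\end{equation}
Define
\[
\omega_0(t):=\max\{\dist(D,\W):\|D\|\le1,\ \varphi(D)\le t,\ \dist(D,\T_{X^*}\M)\le t\}.
\]
Since $\mathcal C\subset\W$, compactness gives $\omega_0(t)\to0$ as $t\downarrow0$.

\subsection{Estimates near the Solution}

The first lemma bounds the error of an almost stationary point, which need not be feasible. The term containing $G(Y)$ is kept as an inner product, because it will supply the cut in (R4).

\begin{lemma}\label{lm:key}
There are $\varrho_0,C_2>0$ with the following property. Put
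\[
\omega(t):=t+\omega_0(C_2t)+\max_{\|Y-X^*\|\le t}\|\nabla^2f(Y)-\nabla^2f(X^*)\|.
\]
Let $\Lambda\in\mathbb S^r$, $E\in\nabla f(Y)+\partial h(Y)+Y\Lambda$ and $D=Y-X^*$. If
\[
\max\{\|D\|,\|E\|,\|G(Y)\|^{1/2}\}\le\varrho\le\varrho_0,
\]
then $\dist(\Lambda,\Gamma)\le\kappa$, $\dist(D,\W)\le\varrho\,\omega(\varrho)$, and
\begin{equation}\label{eq:key}
\kappa\|D\|^2\le\|E\|\|D\|+\ip{\Lambda^*-\Lambda}{G(Y)}+C_1\varrho^2\omega(\varrho)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $E=\nabla f(Y)+\xi+Y\Lambda$ with $\xi\in\partial h(Y)$. For small $\varrho_0$, the singular values of $Y$ are at least $1/2$, so $\|\Lambda\|\le C$. The graph of $\partial h$ is closed. Thus all limit points of such $\Lambda$ as $\varrho\to0$ lie in $\Gamma$, and $\dist(\Lambda,\Gamma)\le\kappa$ for small $\varrho_0$.

By convexity, $h'(X^*;D)\le h(Y)-h(X^*)\le\ip{\xi}{D}$. Together with \eqref{eq:id}, this gives
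\begin{equation}\label{eq:phiup}
\varphi(D)\le\ip{E}{D}-\ip{\nabla f(Y)-\nabla f(X^*)}{D}-\ip{\Lambda}{G(Y)+\tfrac12D^TD}.
\end{equation}
Hence $\varphi(D)\le C_2\varrho^2$ for some $C_2\ge2$. Also $\dist(D,\T_{X^*}\M)\le C_2\varrho^2$ by \eqref{eq:id}. The definition of $\omega_0$, applied to $D/\varrho$, yields $\dist(D,\W)\le\varrho\,\omega(\varrho)$.

Since $\Lambda^*\in\Gamma$, we have $\varphi(D)\ge-\ip{X^*\Lambda^*}{D}=-\ip{\Lambda^*}{G(Y)-\frac12D^TD}$. Combining this with \eqref{eq:phiup}, we obtain
\[
\ip{\nabla f(Y)-\nabla f(X^*)}{D}+\tfrac12\ip{\Lambda+\Lambda^*}{D^TD}\le\ip{E}{D}+\ip{\Lambda^*-\Lambda}{G(Y)}.
\]
The matrix $(\Lambda+\Lambda^*)/2$ is within $\kappa/2$ of the convex set $\Gamma$. For small $\varrho_0$, the first term differs from $\ip{\nabla^2f(X^*)[D]}{D}$ by at most $\frac\kappa2\|D\|^2$. By \eqref{eq:finsler}, the left side is therefore at least $\kappa\|D\|^2-C_1\dist(D,\W)^2$. This proves \eqref{eq:key}.
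\end{proof}

The next estimate applies to both \eqref{eq:pg} and \eqref{eq:sub}.

\begin{lemma}\label{lm:apriori}
Let $Z\in\M$, $\Lambda\in\mathbb S^r$, and let $\B\succeq\beta I$ be self-adjoint with $\beta>0$. Suppose that
\begin{equation}\label{eq:opt}
0\in\nabla f(Z)+\B[V]+\partial h(Z+V)+Z\Lambda .
\end{equation}
Then $U:=Z-X^*$ and $D:=U+V$ satisfy
\[
\tfrac\beta2\|D\|^2+\ip{\Lambda-\Lambda^*}{\sym(Z^TV)}\le\big(\|\B\|+C/\beta+\|\Lambda-\Lambda^*\|\big)\|U\|^2 .
\]
\end{lemma}

\begin{proof}
Monotonicity of $\partial h$ at the points $Z+V$ and $X^*$ gives
\[
\ip{\nabla f(Z)-\nabla f(X^*)+U\Lambda^*+\B[D-U]+Z(\Lambda-\Lambda^*)}{D}\le0 .
\]
By \eqref{eq:id}, $\sym(Z^TD)=\sym(Z^TV)+\frac12U^TU$. Hence
\[
\ip{\B[D]}{D}+\ip{\Lambda-\Lambda^*}{\sym(Z^TV)}\le\ip{\B[U]}{D}+C\|U\|\|D\|+\tfrac12\|\Lambda-\Lambda^*\|\|U\|^2 .
\]
The assertion follows from $\ip{\B[U]}{D}\le\frac14\ip{\B[D]}{D}+\|\B\|\|U\|^2$ and $C\|U\|\|D\|\le\frac\beta4\|D\|^2+C^2\|U\|^2/\beta$.
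\end{proof}

\begin{lemma}\label{lm:eb}
Let $X\in\M$ and $(Z,s)=\mathrm{PG}(X)$. Then $s\le C\|X-X^*\|$. If $X$ is sufficiently close to $X^*$, then
\begin{gather}
\|X-X^*\|\le Cs,\qquad F(Z)-F(X^*)\le Cs^2,\label{eq:eb}\\
\|X-X^*\|^2\le C\big(F(X)-F(X^*)\big).\label{eq:qg}
\end{gather}
Moreover, $X_k$ converges to $X^*$.
\end{lemma}

\begin{proof}
Let $U=X-X^*$, and let $V,\Lambda$ be as in \eqref{eq:pgopt}. Lemma \ref{lm:apriori} with $\B=\sigma I$ shows that $D=U+V$ satisfies $\|D\|\le C\|U\|$. Thus $s\le C\|U\|$.

For $Y=X+V$, we have $G(Y)=\frac12V^TV$. The matrix $E=\nabla f(Y)-\nabla f(X)-\sigma V+V\Lambda$ lies in $\nabla f(Y)+\partial h(Y)+Y\Lambda$, and $\|E\|\le Cs$. Lemma \ref{lm:key} with $\varrho=C\|U\|$ gives
\[
\kappa\|D\|^2\le Cs\|D\|+Cs^2+o(\|U\|^2).
\]
Hence $\|U\|\le s+\|D\|\le Cs+o(\|U\|)$, which proves the first inequality in \eqref{eq:eb}. The second follows from \eqref{eq:pgdec} with $W=X^*$.

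To prove \eqref{eq:qg}, we may assume $F(X)-F(X^*)\le\|U\|^2$. Convexity of $h$ and Taylor's formula give
\[
F(X)-F(X^*)\ge\varphi(U)+\tfrac12\ip{\nabla^2f(X^*)[U]}{U}+o(\|U\|^2).
\]
So $\varphi(U)\le C\|U\|^2$. Since also $\dist(U,\T_{X^*}\M)\le\|U\|^2$, we get $\dist(U,\W)=o(\|U\|)$. Furthermore $\varphi(U)\ge\frac12\ip{\Lambda^*}{U^TU}$, so the right side above is at least $\frac12Q_{\Lambda^*}(U)+o(\|U\|^2)$. Now \eqref{eq:finsler} gives \eqref{eq:qg}.

All accumulation points of $\{X_k\}$ have the value $F(X^*)$. By \eqref{eq:qg}, $X^*$ is isolated among them. Since $\|X_{k+1}-X_k\|\to0$, the whole sequence converges to $X^*$.
\end{proof}

\subsection{Counting the Unsuccessful Trials}

Let $\bar s_K:=\sup_{k\ge K}s_k$. The following lemma is the main step of the analysis.

\begin{lemma}\label{lm:phase}
There are $K_0$ and $\gamma_0>0$ with the following property. If a phase belongs to an epoch $K\ge K_0$ and satisfies
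\begin{equation}\label{eq:good}
\gamma\le\gamma_0,\qquad\omega(\gamma^{-5}\bar s_K)\le\bar\omega:=\gamma^{10nr},
\end{equation}
then it has fewer than $b$ unsuccessful trials.
\end{lemma}

\begin{proof}
Choose $K_0$ so that \eqref{eq:eb} holds at $X_k$ for all $k\ge K_0$. We decrease $\gamma_0$ finitely many times below, in order to absorb constants.

Consider a trial of the phase at iteration $k$. Write $Z=Z_k$, $s=s_k$, $U=Z-X^*$ and $\varrho:=\gamma^{-5}s$. Then $\|U\|\le Cs$ and $\varrho\le\omega(\varrho)\le\bar\omega\le\gamma^{10}$. In particular, $s\le\gamma^{15}$ and $\varrho\le\varrho_0$. The operator $H$ was computed from points within $Cs_K\le\gamma^{-5}\bar s_K$ of $X^*$. Thus, for both choices of $H$,
\begin{equation}\label{eq:H}
\|H-\nabla^2f(X^*)\|\le C\bar\omega .
\end{equation}

\emph{Step 1: bounds for the trial point.} Suppose $\|\bL\|\le1/\gamma$. Then $\gamma I\preceq\B\preceq C\gamma^{-1}I$. The solution of \eqref{eq:sub} satisfies \eqref{eq:opt} with $\sym(Z^TV)=\mu\Delta$. With $D=Y-X^*$, Lemma \ref{lm:apriori} gives
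\begin{equation}\label{eq:A}
\tfrac\gamma2\|D\|^2+\mu\ip{\Lambda-\Lambda^*}{\Delta}\le Cs^2\big(\gamma^{-1}+\|\Lambda-\Lambda^*\|\big).
\end{equation}
We have $2\ip{\Lambda-\Lambda^*}{\Delta}\ge\|\Lambda-\Lambda^*\|^2-\|\bL-\Lambda^*\|^2$ and $\mu\ge s^2$. Hence \eqref{eq:A} implies $\|\Lambda-\Lambda^*\|\le C/\gamma$. Substituting this bound into \eqref{eq:A}, we obtain
\begin{equation}\label{eq:A2}
\|D\|^2\le C\gamma^{-7}s^2,\qquad\ip{\Lambda^*-\Lambda}{\Delta}\ge-C\gamma^3 .
\end{equation}
By \eqref{eq:opt} and \eqref{eq:id},
\begin{align}
E&:=\nabla f(Y)-\nabla f(Z)-\B[V]+V\Lambda\in\nabla f(Y)+\partial h(Y)+Y\Lambda,\label{eq:E}\\
G(Y)&=\mu\Delta+\tfrac12V^TV.\label{eq:G}
\end{align}
Consequently $\|V\|\le C\gamma^{-7/2}s$, $\|E\|\le C\gamma^{-9/2}s$ and $\|G(Y)\|\le C\gamma^{-7}s^2$. So $\|V\|\le\varrho$, and Lemma \ref{lm:key} applies to $(Y,\Lambda,E)$ with our $\varrho$.

As in the proof of Lemma \ref{lm:eb}, Lemma \ref{lm:key} also applies with this $\varrho$ to $X_k+V_k$, where $V_k$ is the direction accepted by $\mathrm{PG}(X_k)$. That point is within $M_2s^2\le\varrho\bar\omega$ of $Z$. Hence $\dist(U,\W)\le2\varrho\bar\omega$. Since $V=D-U$,
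\begin{equation}\label{eq:VW}
\dist(V,\W)\le3\varrho\bar\omega .
\end{equation}

\emph{Step 2: $\mathcal S$ stays close to $\W$.} Let $d_i$ be the maximum of $\dist(\cdot,\W)$ on the unit ball of $\mathcal S$ after $i$ uses of (R3), so $d_0=0$. Rule (R3) adds the unit vector $\Pi V/\|\Pi V\|$, which is orthogonal to $\mathcal S$. By \eqref{eq:VW} and $\|\Pi V\|>\gamma^3s$, its distance to $\W$ is at most $\gamma^{-8}(3\bar\omega+d_i)$. Therefore
\[
d_{i+1}\le d_i+\gamma^{-8}(3\bar\omega+d_i)\le\gamma^{-9}\max\{\bar\omega,d_i\}.
\]
Rule (R3) is used at most $nr$ times, so $d_i\le\gamma^{-9nr}\bar\omega\le\gamma$. Thus, throughout the phase,
\begin{equation}\label{eq:SW}
\dist(W,\W)\le\|\Pi W\|+\gamma\|W\|,\qquad\forall\,W\in\R^{n\times r}.
\end{equation}

\emph{Step 3: every cut has a margin.} We claim that each matrix $A$ used for a cut satisfies
\begin{equation}\label{eq:margin}
A\ne0,\qquad\ip{\Lambda^*-\bL}{A}\ge\gamma^6\|A\| .
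\end{equation}
For (R1), the inner product is at least $(\gamma^{-1}-\|\Lambda^*\|)\|A\|$. For (R2), it is at least $\|\Delta\|^2-C\gamma^3\ge\frac\gamma2\|\Delta\|$ by \eqref{eq:A2}.

It remains to treat (R4), where $\|\Delta\|\le\gamma$ and $\|\Pi V\|\le\gamma^3s$. Lemma \ref{lm:key} gives $\dist(\bL,\Gamma)\le\kappa+\gamma$. By \eqref{eq:finsler}, \eqref{eq:H} and \eqref{eq:SW}, for all $W$,
\[
\ip{\widetilde\B[W]}{W}\ge(\kappa-C\gamma)\|W\|^2+(\gamma^{-1}-2C_1)\|\Pi W\|^2\ge\gamma\|W\|^2 .
\]
So $\B=\widetilde\B$ in \eqref{eq:B}, and \eqref{eq:E} becomes
\[
E=\big(\nabla f(Y)-\nabla f(Z)-H[V]\big)-\gamma^{-1}\Pi V+V\Delta .
\]
The segment from $Z$ to $Y$ lies within $\varrho$ of $X^*$. By \eqref{eq:H}, the first term has norm at most $C\bar\omega\varrho\le\gamma^2s$. Hence
\begin{equation}\label{eq:E2}
\|E\|\le2\gamma^2s+\|V\|\|\Delta\| .
\end{equation}

The second test in \eqref{eq:succ} is passed, because $\|\widehat X-Z\|\le2\|V\|\le2\gamma^{-5}s\le\sqrt s$. The trial is unsuccessful, so the first test fails. By Lemma \ref{lm:eb} and $\|\widehat X-X^*\|\le2\|D\|$,
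\begin{equation}\label{eq:fail}
\gamma s<\widehat s\le C\|D\| .
\end{equation}

Now combine \eqref{eq:key}, \eqref{eq:G} and \eqref{eq:E2}. Using $\|V\|\le\|D\|+Cs$ and $C_1\varrho^2\bar\omega^2\le\gamma^4s^2$, we find
\begin{align*}
\ip{\Lambda^*-\bL}{G(Y)}&=\ip{\Lambda^*-\Lambda}{G(Y)}+\mu\|\Delta\|^2+\tfrac12\ip{\Delta}{V^TV}\\
&\ge\kappa\|D\|^2+\mu\|\Delta\|^2-C\|\Delta\|(\|D\|^2+s^2)-2\gamma^2s\|D\|-\gamma^4s^2\\
&\ge(\kappa-C\gamma)\|D\|^2 .
\end{align*}
The last line uses $\|\Delta\|\le\gamma$, \eqref{eq:fail}, and
\[
\mu\|\Delta\|^2-Cs^2\|\Delta\|\ge-\frac{C^2s^4}{4\mu}=-\frac{C^2}4\gamma^4s^2 .
\]
On the other hand, \eqref{eq:G} and \eqref{eq:fail} give
\[
\|G(Y)\|\le\gamma^{-3}s^2+C(\|D\|^2+s^2)\le C\gamma^{-5}\|D\|^2 .
\]
Since $D\ne0$ by \eqref{eq:fail}, the claim \eqref{eq:margin} follows.

\emph{Step 4: counting.} The ball of radius $\gamma^6$ about $\Lambda^*$ lies in the initial ellipsoid. By \eqref{eq:margin}, it lies in all later ellipsoids of the phase. By Proposition \ref{prop:ell}, the number of cuts is at most
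\[
(2m+2)\cdot7m\ln(1/\gamma)=\tfrac{14}{15}b .
\]
So there are at most $\frac{14}{15}b+nr$ unsuccessful trials. This is less than $b=N\ln(1/\gamma)$ if $\gamma_0$ is small.
\end{proof}

\subsection{The Convergence Rate}

We can now prove the main results.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:1} and \ref{ass:2} hold. Then the sequence $\{X_k\}$ of Algorithm \ref{alg} converges q-superlinearly to $X^*$. In particular, $\|X_k-X^*\|\le\epsilon$ is reached after $o(\log(1/\epsilon))$ scaled proximal subproblems.
\end{theorem}

\begin{proof}
By Lemma \ref{lm:eb}, $X_k\to X^*$. Suppose that $k$ is large and that iteration $k$ ends with a successful trial with parameter $\gamma$. By \eqref{eq:succ}, $\widehat X$ is close to $X^*$, so \eqref{eq:eb} holds at $\widehat X$. Hence
\[
\|X_{k+1}-X^*\|^2\le C\big(F(X_{k+1})-F(X^*)\big)\le C\big(F(\widehat Z)-F(X^*)\big)\le C\widehat s^{\,2}\le C\gamma^2s_k^2 .
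\]
Since $s_k\le C\|X_k-X^*\|$, we obtain
\begin{equation}\label{eq:contr}
\|X_{k+1}-X^*\|\le C\gamma\|X_k-X^*\| .
\end{equation}

Fix a power of two $b_0$ with $e^{-b_0/N}\le\gamma_0$. Since $\bar s_K\to0$, condition \eqref{eq:good} holds for $\gamma=e^{-b_0/N}$ in all sufficiently late epochs. The budgets of an epoch are taken in the order $K,K/2,K/4,\dots$. By Lemma \ref{lm:phase}, a late phase with budget $b_0$ never exhausts it. So in late epochs the budget stays at least $b_0$, and every iteration ends with a successful trial with $\gamma\le e^{-b_0/N}$. By \eqref{eq:contr},
\[
\limsup_{k\to\infty}\frac{\|X_{k+1}-X^*\|}{\|X_k-X^*\|}\le Ce^{-b_0/N}.
\]
Letting $b_0\to\infty$ proves the first assertion. The second follows from Theorem \ref{thm:global}(iii).
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{ass:1} and \ref{ass:2} hold, and $\nabla^2f$ is H\"older continuous near $X^*$. Suppose also that $\W=\T_{X^*}\M$, or that the set $\partial h(X^*)$ is semialgebraic. Then
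\[
\|X_k-X^*\|\le\exp\Big(-\frac{k^2}{5N}\Big)\quad\text{for all sufficiently large }k .
\]
Hence accuracy $\epsilon$ is reached after at most $11\sqrt{5N\ln(1/\epsilon)}+O(1)$ subproblems, where $N=O(r^4)$ depends only on $r$.
\end{theorem}

\begin{proof}
If $\W=\T_{X^*}\M$, then $\omega_0(t)\le t$. If $\partial h(X^*)$ is semialgebraic, so is its support function $h'(X^*;\cdot)$. Then $g_1=\max\{\varphi,\dist(\cdot,\T_{X^*}\M)\}$ and $g_2=\dist(\cdot,\W)$ are continuous, nonnegative and semialgebraic, and $g_2$ vanishes wherever $g_1$ does. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that such functions satisfy $g_2\le Cg_1^\nu$ on the closed unit ball for some $\nu>0$. In both cases, $\omega(t)=O(t^\nu)$ as $t\downarrow0$ for some $\nu>0$.

By Theorem \ref{thm:main} and Lemma \ref{lm:eb}, $K^{-1}\ln\bar s_K\to-\infty$. Therefore \eqref{eq:good} holds with $\gamma=e^{-K/N}$ for all large $K$, and the first phase of a late epoch lasts for the whole epoch. Since $K>k/2$, \eqref{eq:contr} gives
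\[
\|X_{k+1}-X^*\|\le Ce^{-k/(2N)}\|X_k-X^*\|
\]
for all large $k$. Multiplying these inequalities yields $\ln\|X_k-X^*\|\le-k^2/(4N)+O(k)$. The count of subproblems follows from Theorem \ref{thm:global}(iii).
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lb}

A \emph{query} consists of a strongly convex quadratic function $\psi$ and a nonempty affine subspace $\mathcal L$. Its \emph{answer} is the minimizer $Y$ of $\psi+h$ over $\mathcal L$, together with $h(Y)$ and $\partial h(Y)$. Queries include all subproblems \eqref{eq:cheap}, and evaluations of $h$ when $\mathcal L$ is a point.

A \emph{scaled proximal method} knows $f$ completely and learns about $h$ only through adaptively chosen queries. After $k$ answers, it outputs an estimate $X_k$. Its rules are arbitrary measurable maps, and it may use a random seed independent of $h$. ManPG, ARPQN and SPN are such methods.

We work on the circle, with $n=2$, $r=1$ and $f(Y)=-Y_1$. Then $\Hess f(Y)=Y_1$. The hard functions are maxima of nested pieces, a device going back to Nemirovsky and Yudin \cite{NY}. They are indexed by sequences of digits. A finite string of digits \emph{settles} a query if the answer is the same for all continuations of the string.

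\begin{lemma}\label{lm:digits}
Let $h$ and $X^*$ be determined by independent uniform digits from an alphabet of size two or four, and let $d_j>0$ be decreasing. Assume the following.
\begin{enumerate}
\item[\rm(a)] For every query and every finite string, some extension of the string by one digit settles the query.
\item[\rm(b)] Sequences that differ within the first $j$ digits give points $X^*$ more than $2d_j$ apart.
\end{enumerate}
Then, for every scaled proximal method, almost surely $\|X_k-X^*\|>d_{6k}$ for all large $k$.
\end{lemma}

\begin{proof}
Fix the seed and reveal the digits one at a time. Let $J_0=0$, and let $J_k$ be the first $j>J_{k-1}$ such that the first $j$ digits settle query $k$. By induction, the first $J_k$ digits determine $X_k$ and query $k+1$. By (a), each new digit settles the pending query with conditional probability at least $1/4$. Hence
\[
\mathbb P(J_k>5k)\le\mathbb P\big(\mathrm{Bin}(5k,1/4)<k\big),
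\]
which is exponentially small in $k$.

If $J_k\le5k$, the first $5k$ digits determine $X_k$. By (b), at most one choice of the next $k$ digits is then compatible with $\|X_k-X^*\|\le d_{6k}$. That choice has conditional probability at most $2^{-k}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lb1}
For every $\vartheta>0$, there are $C>0$ and a random convex Lipschitz function $h$ with the following properties. Problem \eqref{eq:prob} has a unique global minimizer $X^*$, and $\Hess f(X^*)>\vartheta L_h$. Every scaled proximal method satisfies, almost surely,
\[
\|X_k-X^*\|\ge\exp(-Ck^2)\quad\text{for all sufficiently large }k .
\]
\end{theorem}

\begin{proof}
Let $\alpha=1/100$, and let $q>0$ be sufficiently small. The constants in $O(q)$ below are absolute. Put $\tau_j=q^{j+1}$, $\varepsilon_0=q$ and $\varepsilon_{j+1}=\tau_{j+1}\varepsilon_j$. Then $\varepsilon_j=q^{(j+1)(j+2)/2}\le\tau_j\le q$.

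\emph{Construction.} Given digits $i_1,i_2,\ldots\in\{0,1,2,3\}$, set $\theta_0=0$, $\lambda_0=1$ and
\[
\theta_{j+1}=\theta_j+\alpha i_{j+1}\varepsilon_j,\qquad\lambda_{j+1}=\lambda_j+\alpha(-1)^{i_{j+1}}\tau_j .
\]
Let $z_j=(\cos\theta_j,\sin\theta_j)$, $t_j=(-\sin\theta_j,\cos\theta_j)$ and $\xi_j=e_1-\lambda_jz_j$. Define norms and regions by
\[
\|W\|_j:=\varepsilon_j|\ip{t_j}{W}|+\tau_j|\ip{z_j}{W}|,\qquad\mathcal R_j:=\{Y:\|Y-z_j\|_j\le3\varepsilon_j^2\}.
\]
Let $a_0=0$ and $a_{j+1}(Y)=a_j(Y)+\varepsilon_j^2+\ip{\xi_{j+1}-\xi_j}{Y-z_j}$. Thus $a_j$ is affine with gradient $\xi_j$. Finally, put
\[
g_j(Y):=a_j(Y)+\|Y-z_j\|_j,\qquad h_j:=\max_{l\le j}g_l,\qquad h:=\sup_lg_l .
\]
The $g_j$ are convex and $O(q)$-Lipschitz, and they converge pointwise to an affine function $a_\infty$. So $h$ is finite and convex, with $L_h=O(q)$.

\emph{Nesting.} Write $i=i_{j+1}$. The frame $(z_{j+1},t_{j+1})$ is the frame $(z_j,t_j)$ rotated by the angle $\alpha i\varepsilon_j$. This gives $\|\cdot\|_{j+1}\le2q\|\cdot\|_j$ and
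\begin{equation}\label{eq:xi}
|\ip{t_j}{\xi_{j+1}-\xi_j}|\le6\alpha\varepsilon_j,\qquad\ip{z_j}{\xi_{j+1}-\xi_j}=-\alpha\tau_j\big((-1)^i+O(q)\big).
\end{equation}
If $Y\in\mathcal R_{j+1}$, the components of $Y-z_{j+1}$ along $t_{j+1}$ and $z_{j+1}$ are at most $3\tau_{j+1}\varepsilon_j$ and $3\tau_{j+1}\varepsilon_j^2$ in absolute value. Hence
\begin{equation}\label{eq:par}
\ip{t_j}{Y-z_j}=\alpha\varepsilon_j\big(i+O(q)\big),\qquad\ip{z_j}{Y-z_j}=-\tfrac12\alpha^2\varepsilon_j^2\big(i^2+O(q)\big).
\end{equation}
In particular, $\|Y-z_j\|_j\le\varepsilon_j^2/10$ on $\mathcal R_{j+1}$, so $\mathcal R_{j+1}\subset\mathcal R_j$. By \eqref{eq:xi}, $|\ip{\xi_{j+1}-\xi_j}{W}|\le\|W\|_j/10$. Therefore, for all $Y\in\R^2$,
\[
\varepsilon_j^2-2\|Y-z_j\|_j\le g_{j+1}(Y)-g_j(Y)\le\tfrac32\varepsilon_j^2-\tfrac12\|Y-z_j\|_j .
\]
So $g_{j+1}>g_j$ on $\mathcal R_{j+1}$, and $g_{j+1}<g_j$ outside $\mathcal R_j$. It follows that
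\begin{equation}\label{eq:nest}
h_j=g_j\ \text{ near }\mathcal R_j,\qquad h=h_j\ \text{ outside }\mathcal R_j .
\end{equation}

\emph{The solution.} Let $X^*=\lim z_j$ and $\lambda_\infty=\lim\lambda_j\ge1/2$. Since $X^*$ lies in every $\mathcal R_j$, the values $g_j(X^*)$ increase, and $h(X^*)=a_\infty(X^*)$. Also $h\ge a_\infty$ and $\nabla a_\infty=e_1-\lambda_\infty X^*$. Thus
\begin{equation}\label{eq:min}
F(Y)-F(X^*)\ge\lambda_\infty\big(1-\ip{X^*}{Y}\big),\qquad\forall\,Y\in\R^2 .
\end{equation}
So $X^*$ is the unique minimizer on the circle. For small $q$, we have $\Hess f(X^*)\ge1/2>\vartheta L_h$.

\emph{Settling a query.} Fix a query $(\psi,\mathcal L)$ and the first $j$ digits. For each value $i$ of the next digit, let $Y^i$ minimize $\psi+h_{j+1}$ over $\mathcal L$. If $Y^i$ is outside the corresponding region $\mathcal R_{j+1}$, then $h=h_{j+1}$ near $Y^i$ for every continuation, by \eqref{eq:nest}. By convexity, the digit $i$ then settles the query.

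Suppose that all four points $Y^i$ lie in their regions. By \eqref{eq:par}, there are affine coordinates in which $Y^i=(i,i^2)+O(q)$. These points are not collinear, so $\mathcal L=\R^2$. By \eqref{eq:nest}, $-\nabla\psi(Y^i)=\xi_{j+1}+\zeta$, where $\zeta$ is a subgradient of $\|\cdot\|_{j+1}$. We have $|\ip{\zeta}{z_j}|\le\|z_j\|_{j+1}\le2q\tau_j$. By \eqref{eq:xi}, the affine function
\[
Y\mapsto\ip{z_j}{\nabla\psi(Y)+\xi_j}/(\alpha\tau_j),
\]
which does not depend on $i$, takes the value $(-1)^i+O(q)$ at $Y^i$. Hence the $4\times4$ matrix with rows $(1,i,i^2,(-1)^i)$ is within $O(q)$ of a singular matrix. But it is nonsingular, since the third difference of $(-1)^i$ is nonzero. For small $q$ this is a contradiction, so (a) of Lemma \ref{lm:digits} holds.

By \eqref{eq:par}, (b) holds with $d_j=\alpha\varepsilon_j/5$. Since $d_{6k}\ge\exp(-Ck^2)$, the theorem follows.
\end{proof}

\begin{remark}
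Theorem \ref{thm:lb1} extends to all $n\ge2$ and $r\le n$. Let $x_1,\dots,x_r$ be the columns of $X$, let $h$ act on $(X_{11},X_{21})$, and put $J=e_2e_1^T-e_1e_2^T$. Take
\[
f(X)=-X_{11}+\tfrac12\|x_2-Jx_1\|^2+\tfrac12\textstyle\sum_{l\ge3}\|x_l-e_l\|^2,
\]
omitting terms with absent columns. Partial minimization reduces each query to a planar one. By \eqref{eq:min}, the minimizer is unique, and its first column is the planar solution padded with zeros. It tends to $[e_1,\dots,e_r]$ as $q\to0$, and $\Hess f$ is positive definite at that point.

With Proposition \ref{prop:comp} and Theorem \ref{thm:rate}, this shows that the local complexity under \eqref{eq:WY} is $\Theta(\sqrt{\log(1/\epsilon)})$ subproblems when $\nabla^2f$ is H\"older continuous. In particular, quadratic convergence is impossible for general $h$ with a bounded number of subproblems per iteration.
\end{remark}

\subsection{Sharpness of the Second-Order Condition}

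Condition \eqref{eq:ssosc} takes no credit for the curvature of $h$. The next theorem shows that a scaled proximal method cannot exploit this curvature in general. It also shows that the threshold $L_h$ in Proposition \ref{prop:comp} is sharp.

\begin{theorem}\label{thm:lb2}
For every $\vartheta<1$, there are $C>0$, an open arc about $e_1$, and a random convex Lipschitz function $h$ with the following properties. On the arc, $F$ is a strongly convex function of $Y_2$ and has a minimizer $X^*$ with $\Hess f(X^*)>\vartheta L_h$. Every scaled proximal method satisfies, almost surely, $\|X_k-X^*\|\ge e^{-Ck}$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Let $0<q\le1/24$, $\varepsilon_j=q^{j+1}$ and $y_0=b_0=0$. Given digits $i_j\in\{-1,1\}$, put $y_{j+1}=y_j+i_{j+1}\varepsilon_j/4$ and $b_{j+1}=b_j+\varepsilon_j^2$. Define
\[
g_j(y):=b_j+\tfrac12(y-y_j)^2+\varepsilon_j|y-y_j|,\qquad I_j:=[y_j-3\varepsilon_j,y_j+3\varepsilon_j].
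\]
Then $|y-y_j|\le\varepsilon_j/2$ on $I_{j+1}$, and
\[
\varepsilon_j^2-\tfrac54\varepsilon_j|y-y_j|\le g_{j+1}(y)-g_j(y)\le\tfrac32\varepsilon_j^2-\tfrac12\varepsilon_j|y-y_j| .
\]
Let $\Phi_j=\max_{l\le j}g_l$ and $\Phi=\sup_lg_l$. As in \eqref{eq:nest}, $\Phi_j=g_j$ near $I_j$, and $\Phi=\Phi_j$ outside $I_j$. The function $\Phi$ is strongly convex. Its minimizer is $y^*=\lim y_j$, because $\lim g_j$ is a minorant that is exact and minimal at $y^*$.

Put $a=40q$. For $|Y_2|\le4q$, define
\[
h(Y):=(1+a)Y_1+\Phi(Y_2)-a\sqrt{1-Y_2^2},
\]
and extend $h$ by its tangent lines in the variable $Y_2$. Define $h_j$ from $\Phi_j$ in the same way. Then $h$ is convex and $L_h=1+O(q)$. On the arc $Y_1>0$, $|Y_2|<4q$, we have $F(Y)=\Phi(Y_2)$. Also $\Hess f(X^*)=1-O(q^2)$, which exceeds $\vartheta L_h$ for small $q$.

Fix a query and the first $j$ digits. Let $Y^\pm$ minimize $\psi+h_{j+1}$ over $\mathcal L$ when the next digit is $\pm1$. As before, this digit settles the query unless $Y_2^\pm$ lies in the corresponding interval $I_{j+1}$. Suppose that both do. Then $Y_2^+-Y_2^-\ge\varepsilon_j/4$. Let $(1+a,\zeta^\pm)$ be the subgradients in the two optimality conditions. Testing both conditions with $Y^+-Y^-$ and using the monotonicity of $\nabla\psi$ gives $\zeta^+\le\zeta^-$.

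However, the subgradients of $g_{j+1}$ on $I_{j+1}$ are at most $4q\varepsilon_j$ in absolute value, and $-a\sqrt{1-y^2}$ has second derivative at least $a$. So
\[
\zeta^+-\zeta^-\ge a\varepsilon_j/4-8q\varepsilon_j>0,
\]
a contradiction. Thus Lemma \ref{lm:digits} applies with $d_j=\varepsilon_j/9$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have shown that the q-superlinear convergence proved for ARPN in \cite{WY} can be obtained without the subproblem containing $h\circ\mathbf R$ and without the hypothesis \eqref{eq:WY}. For every convex Lipschitz $h$, scaled proximal subproblems and the strong second-order sufficient condition are enough. Under the conditions of Theorem \ref{thm:rate}, SPN needs $O(\sqrt{\log(1/\epsilon)})$ subproblems, and this dependence on $\epsilon$ is optimal.

The local results are asymptotic and assume that the subproblems are solved exactly. The bound on subproblems per iteration holds on average, and we have not tested SPN numerically. Methods that use the structure of a particular $h$, such as \cite{RPN}, are not subject to our lower bounds and can converge quadratically when their regularity assumptions hold. The optimal dependence on $r$ and the treatment of nonisolated solutions are left open.

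\end{document}
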